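# Safe and Near-Optimal Navigation in Sphere Worlds: The Approximation Threshold Is $1+\Theta(n^{-5/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a collision-free path can be computed in polynomial time in a known $n$-dimensional space cluttered with disjoint spherical obstacles, when $n$ is part of the input. A randomized algorithm achieves $1+Cn^{-5/2}$ times the shortest length, whatever the number, sizes and separations of the obstacles. Achieving $1+\gamma n^{-5/2}$ is NP-hard. Here $C$ and $\gamma$ are absolute positive constants. The algorithm gives the vehicle one fictitious dimension, which makes the problem convex, and folds the resulting path back along a suitably conditioned random direction. It follows that the factor $1+\varepsilon$ is attainable in every dimension in randomized time $\exp(O(\varepsilon^{-2/5}\log(1/\varepsilon)))$ times a fixed polynomial in the input size. The exponent $2/5$ is optimal under the gap exponential time hypothesis.

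## I. INTRODUCTION

A vehicle navigating among obstacles should reach its destination without collision and without an unnecessary detour. Sphere worlds are the standard model in which these two requirements are studied, by both feedback methods and planning methods.

Among feedback methods, navigation functions [1] and separating hyperplanes [2] provide safety and almost global convergence, but do not optimize length. Cheniouni, Tayebi and Berkane [3] made length an explicit objective in $n$-dimensional sphere worlds. Their controller projects the nominal velocity successively onto the cones enclosing the obstacles. It is optimal for one obstacle (see also [4]), and it matched the shortest path in 93–98% of their planar tests. For several obstacles, their notion of quasi-optimality is local, and the resulting path need not be shortest [5]. This leaves open what global guarantee an efficient method can offer in dimension $n$.

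Planning methods give such guarantees in low dimension. Shortest paths among discs are computable [6]. Among polyhedra in $\mathbb R^3$, the problem is NP-hard [7] but has an approximation scheme [8], and $\ell_1$-shortest paths among disjoint balls are NP-hard to compute [9]. Discretization, however, costs exponential time in $n$. Following the straight segment and going around each obstacle is efficient, but can lose a factor $\pi/2$.

Two earlier works are closest to ours. Graesdal, Amice, Parrilo and Tedrake [10] showed that a semidefinite relaxation of planning among balls, with squared-derivative costs, is equivalent to planning in a higher-dimensional space, and they characterized when it is tight. The lifting used below is their idea, adapted to length. G. Fejes Tóth [11] showed that the relative detour between distant points in a packing of balls of bounded radii tends to zero with the dimension. That comparison with the straight-line distance does not extend to obstacles as large as the trip itself.

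In this paper, we show that the best polynomial-time approximation factor is $1+\Theta(n^{-5/2})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The guarantee thus improves as the dimension grows. To our knowledge, no polynomial-time factor tending to one was previously known. The environment is assumed known, and the output is a path from a given initial position rather than a time-invariant feedback law.

The exponent has a simple origin. Along a path of unit length, the nearby obstacles of radius much larger than $1/n$ are few enough to be avoided exactly. The smaller ones are avoided by a random direction, at a cost of order $(1/n)^2n^{-1/2}$. We show that this cost is unavoidable.

## II. NOTATIONS AND PRELIMINARIES

The closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$, and $d(\cdot,\cdot)$ is the Euclidean distance. The uniform probability measure on a sphere is $\sigma$. The letter $C$ denotes absolute constants that may change between occurrences. An $r$-net of a curve is a set of points of the curve such that every point of the curve is within $r$ of one of them.

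In dimension $p$, we use the standard bounds
$$\sigma(|e^\top\xi|>s)\le2e^{-ps^2/2},\qquad \Pr(\|G\|^2\le p/2)\le e^{-p/11},$$
where $e$ is a unit vector and $G$ is a standard Gaussian vector. We also use three published results.

* **(P1)** [12]. The Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.
* **(P2)** [13]. Let a convex body with a membership oracle contain $\mathcal B(0,r)$ and lie in $\mathcal B(0,1)\subset\mathbb R^p$. Its uniform distribution can be sampled, within total variation distance $1/100$, in time polynomial in $p$ and $1/r$.
* **(P3)** [14]. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* ones, for which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

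By *Gap-ETH* we mean the bounded-occurrence form of the hypothesis of [15], [16]: for some $\varepsilon_0$, no randomized algorithm solves the problem in (P3) in time $2^{o(q)}$, where $q$ is the number of variables.

## III. PROBLEM FORMULATION

A vehicle $\dot x=u$ moves in a ball $\mathcal W\subset\mathbb R^n$, $n\ge2$, containing obstacles $\mathcal O_i=\mathcal B(c_i,r_i)$, $i=1,\dots,m$.

**Assumption 1.** The obstacles are pairwise disjoint and lie in the interior of $\mathcal W$.

The free space is $\mathcal F=\mathcal W\setminus\bigcup_i\mathring{\mathcal O}_i$, and a path in $\mathcal F$ is *safe*. Given distinct $x_0,x_d\in\mathcal F$, let $L$ be the length of a shortest safe path between them. The objective is to compute a safe path of length close to $L$. Its velocity is then the control input. In algorithmic statements the data are rational, and $S$ is their total bit length.

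**Definition 1.** The *lifted obstacles* are the balls $\mathcal B((c_i,0),r_i)\subset\mathbb R^{n+1}$. The *lifted distance* $\hat L$ is the length of a shortest path from $(x_0,0)$ to $(x_d,0)$ avoiding their interiors.

Replacing chords of the segment $[x_0,x_d]$ by arcs shows that
$$\|x_d-x_0\|\le\hat L\le L\le\tfrac\pi2\|x_d-x_0\|.$$
Except in Appendix I, we translate and rescale so that $x_0=0$ and $1/2\le\|x_d\|\le3/5$. Then $1/2\le\hat L\le L<0.95$, so it suffices to control additive errors.

For an absolutely continuous curve $y$, which may cross obstacles, define
$$\psi_i(q):=\max\Big\{0,1-\frac{\|q-c_i\|^2}{r_i^2}\Big\},\qquad\psi:=\sum_i\psi_i,\qquad J(y):=\int(1+\psi(y))\|\dot y\|\,dt .$$
By Assumption 1, $0\le\psi\le1$.

**Lemma 1 (Safety).** Every curve $y$ from $x_0$ to $x_d$ can be converted into a safe path of length at most $J(y)$. If some obstacles are omitted from $\psi$, the bound increases by at most $\pi$ times the sum of their radii. For a polygon $y$, the conversion takes polynomial time and produces segments and circular arcs.

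*Proof.* See Appendix A.

**Lemma 2.** For $N\ge1$, one can compute, in time polynomial in $S$ and $N$, a rational piecewise affine curve $(x,h):[0,1]\to\mathbb R^n\times\mathbb R_{\ge0}$ from $(x_0,0)$ to $(x_d,0)$ that avoids the interiors of the lifted obstacles and has speed at most $\ell\le\hat L+9/N$.

*Proof.* See Appendix B.

## IV. SETS DEFINITION AND OBSTACLES CLASSIFICATION

Let $A$ be a large absolute constant, fixed in Section V, and let $n$ be large compared with $A$. Take the curve of Lemma 2 with $N=n^3$, so that $1/2\le\ell\le1$. Put
$$\rho(t):=\frac An\min\{t,1-t\}^{3/4},\qquad\delta:=\theta\rho,\qquad g:=\sqrt{h^2+\delta^2}\le1 .$$
The algorithm uses $\theta=n^{-1/4}$. The value $\theta=2$ is used once, in the proof of Theorem 1. The raised curve $(x,g)$ has clearance
$$D_i(t)^2:=\|x(t)-c_i\|^2+g(t)^2\ge r_i^2+\delta(t)^2. \tag{1}$$
Let $v(t)$ be its speed. Since $\dot g^2\le\dot h^2+\dot\delta^2$ and $\int\dot\rho^2\le2A^2/n^2$,
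$$\int_0^1v^2\le\ell^2+2A^2\theta^2n^{-2},\qquad\int_0^1v\le\ell+2A^2\theta^2n^{-2}. \tag{2}$$

For $1\le j\le\lceil3\log_2n\rceil$, define
$$I_j:=\{t:2^{-j-1}\le\min\{t,1-t\}\le2^{-j}\},\quad\rho_j:=\min_{I_j}\rho,\quad\delta_j:=\theta\rho_j,\quad M_j:=1+2^{-j}/\rho_j,$$
and let $I:=\bigcup_jI_j$. Since $v\le1+|\dot\delta|$,
$$\int_{[0,1]\setminus I}v\le n^{-3}+2\delta(n^{-3})\le2n^{-3}. \tag{3}$$

Set $\kappa:=1/60$ and $\bar r_i:=\min\{r_i,1\}$. The obstacles are classified as follows.

* Obstacle $i$ is *near at time $t$* if $D_i(t)\le r_i+\kappa g(t)$, and *far* otherwise. If it is near, then $g(t)\le D_i(t)$ gives $g(t)\le2\bar r_i$. Hence $d(x(t),\mathcal O_i)\le\bar r_i/30$.
* Consequently, every obstacle that is near at some $t\in I_j$ belongs to
$$\mathcal N_j:=\{i:\ \bar r_i\ge\delta_j/2,\ \ d(x(I_j),\mathcal O_i)\le\bar r_i/28\}.$$
* A member of $\mathcal N_j$ is *large* if $\bar r_i\ge\rho_j$, and *small* otherwise.

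Let $\mathcal V$ be the linear span of $x_d$, the centers of the large members of all the sets $\mathcal N_j$, and, for each $j$, a $\rho_j$-net of $x(I_j)$ with at most $CM_j$ points. Put $\mathcal U:=\mathcal V^\perp$. For $t\in I_j$ and small $i\in\mathcal N_j$,
$$d(x(t),\mathcal V)\le\rho_j,\qquad d(c_i,\mathcal V)\le3\rho_j. \tag{4}$$

**Lemma 3.** For each $r>0$, at most $C(1+2^{-j}/r)$ members of $\mathcal N_j$ satisfy $r\le\bar r_i\le2r$. Moreover,
$$\sum_jM_j\le C(n/A+\log n),\qquad\dim\mathcal V\le C(n/A+\log^2n).$$
These constants do not depend on $A$.

*Proof.* See Appendix C.

We take $A$ and $n$ large enough that $\dim\mathcal U\ge n/2$.

## V. PATH DESIGN

### A. High-Dimensional Case

For a unit vector $\xi\in\mathcal U$, define the *folded curve*
$$y:=x+\lambda\xi,\qquad b:=x^\top\xi,\qquad\lambda:=\sqrt{b^2+g^2}-b .$$
It joins $x_0$ to $x_d$, because $b=g=0$ at both ends. Folding replaces the two coordinates $(b,g)$ by their Euclidean norm, so it does not increase speed. Together with $\lambda^2+2\lambda b=g^2$, this gives
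$$\|\dot y\|\le v,\qquad\|y-c_i\|^2=D_i^2-2\lambda\,c_i^\top\xi. \tag{5}$$
By (1) and (5), the folded curve avoids the interior of every large obstacle.

To handle the small ones, let $\theta=n^{-1/4}$. Let $\mathcal K$ be the set of $z\in\mathcal U$ with $\|z\|\le1$ such that, for every $j$,
$$|c_i^\top z|\le\frac{\delta_j^2}{16r_i}\ \ \text{for all small }i\in\mathcal N_j,\qquad|q^\top z|\le\frac{\kappa\delta_j}{32}\ \ \text{for all }q\in\mathcal Q_j. \tag{6}$$
Here $\mathcal Q_j$ is a $(\kappa\delta_j/16)$-net of $x(I_j)$ with at most $Cn^{1/4}M_j$ points. A unit vector $\xi$ is *admissible* if $\xi/2\in\mathcal K$.

**Lemma 4.** If $\xi$ is admissible and $t\in I$, then $|b(t)|\le\kappa g(t)/8$, and $y(t)$ is not interior to any obstacle that is near at time $t$.

*Proof.* Let $t\in I_j$. The second family of constraints in (6) gives $|b|\le\kappa\delta_j/8\le\kappa g/8$, so $\lambda\le2g$. A small near obstacle has $g\le2r_i$, and therefore $2\lambda|c_i^\top\xi|\le\delta_j^2$. The claim follows from (1) and (5). ∎

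The next lemma shows that admissible directions are not too rare. It follows Gluskin's use of (P1) in discrepancy theory [17].

**Lemma 5.** For each $\alpha\in(0,1/22]$, one can choose $A$ so that, for all large $n$, the body $\mathcal K$ occupies at least a fraction $e^{-\alpha n}$ of the volume of the unit ball of $\mathcal U$.

*Proof.* See Appendix D.

The far obstacles may be exponentially numerous. They are controlled collectively, using their disjointness. Let $\psi^t$ be the sum of the $\psi_i$ over the obstacles that are far at time $t$.

**Lemma 6.** There are absolute constants $C$ and $\alpha\in(0,1/22]$, independent of $A$ and $\theta$, such that, for every $t\in I$,
$$\int_{\{\xi:\ |b(t)|\le\kappa g(t)/8\}}\psi^t(y(t))\,d\sigma(\xi)\le C\min\{1/n,\ e^{-2\alpha n}\log(2m)\}.$$

*Proof.* See Appendix E.

We fix $\alpha$ by Lemma 6 and then $A$ by Lemma 5. From now on, constants may depend on these choices. The design consists of solving the lifted problem, drawing $z$ uniformly from $\mathcal K$, folding along $\xi=z/\|z\|$, and applying Lemma 1.

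### B. Low-Dimensional Case

When $n$ is small compared with $m$ or $1/\varepsilon$, a multiscale discretization in the spirit of [8] is affordable.

**Lemma 7.** For rational $\eta\in(0,1/4]$, a safe path of length at most $(1+C\eta)L$ can be computed deterministically in time $(n/\eta)^{O(n)}S^{O(1)}$.

*Proof.* See Appendix F.

## VI. SAFETY AND OPTIMALITY ANALYSIS

The first theorem bounds the advantage gained from the fictitious dimension.

**Theorem 1.** Under Assumption 1,
$$1\le\frac L{\hat L}\le1+C\min\Big\{\frac1n,\ n^{-5/2}+e^{-\alpha n}\log(2m)\Big\}.$$

*Proof.* See Appendix G.

In particular, $L/\hat L\to1$ uniformly over all sphere worlds. The excess is $O(n^{-5/2})$ whenever $\log(2m)\le e^{\alpha n/2}$. Our main algorithmic result needs no condition on $m$.

**Theorem 2.** Under Assumption 1, there are randomized algorithms that always return a safe path and, with probability at least $2/3$, achieve respectively:

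1. length at most $(1+Cn^{-5/2})L$, in time $S^{O(1)}$;
2. length at most $(1+\varepsilon)L$, for any given $\varepsilon\in(0,1/2)$, in time $\exp(O(\varepsilon^{-2/5}\log(1/\varepsilon)))\,S^{O(1)}$.

The degrees of the polynomials are independent of $n$ and $\varepsilon$.

*Proof.* See Appendix H.

**Theorem 3.** There is an absolute constant $\gamma>0$ such that the following statements hold for sphere worlds satisfying Assumption 1, even with $m\le24n$.

1. With $n$ part of the input, it is NP-hard to approximate $L$ within the factor $1+\gamma n^{-5/2}$.
2. For infinitely many $n$, some such world has $L\ge(1+\gamma n^{-5/2})\hat L$.
3. Under Gap-ETH, no randomized algorithm approximates $L$ within $1+\varepsilon$, for all $n$ and $\varepsilon$, in time $2^{o(\varepsilon^{-2/5})}S^{O(1)}$.

*Proof.* See Appendix I.

The first statement constrains feedback designs too. Unless $\mathrm P=\mathrm{NP}$, no safe controller can guarantee this factor if its closed-loop path length can be computed from the map, to inverse-polynomial relative accuracy, in polynomial time.

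## VII. CONCLUSION

We have identified $1+\Theta(n^{-5/2})$ as the polynomial-time approximation threshold for shortest paths in known sphere worlds, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The constants are large and have not been optimized, so the folding method is an asymptotic result. The lower bound uses growing dimension and says nothing about a fixed $n$. We do not know whether the term involving $\log(2m)$ in Theorem 1 can be removed, or whether an efficiently computable continuous feedback can attain the guarantee of Theorem 2.

## APPENDIX

### A. Proof of Lemma 1

For each obstacle in turn, replace the part of the curve between its first and last contact with the obstacle by a shortest great-circle arc on its boundary. This arc meets no other obstacle, and $\psi=0$ along it. For an omitted obstacle, the step adds at most $\pi r_i$.

For any other obstacle, we use the classical fish-eye metric. Normalize $c_i=0$ and $r_i=1$, and map $\mathbb R^n$ continuously to $\mathbb S^n$ by
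$$q\mapsto\frac{(2q,\,1-\|q\|^2)}{1+\|q\|^2}\quad(\|q\|\le1),\qquad q\mapsto\Big(\frac q{\|q\|},0\Big)\quad(\|q\|\ge1).$$
This map stretches lengths by $1/(1-\psi_i/2)\le1+\psi_i$ inside the ball, and by at most $1$ outside. The $J$-cost of the replaced part is therefore at least the spherical distance between its endpoints, which is the length of the new arc.

Finally, replace each excursion outside $\mathcal W$ by a shortest great-circle arc on $\partial\mathcal W$. Radial projection shows that this does not increase length. These arcs are safe by Assumption 1. ∎

### B. Proof of Lemma 2

Let $P=[p_0\cdots p_N]$, with $p_0=0$ and $p_N=x_d$ fixed, and let $Z$ be symmetric. Minimize $\tau\le10$ subject to the convex constraints
$$Z\succeq P^\top P,\qquad Z_{kk}-2c_i^\top p_k+\|c_i\|^2\ge r_i^2,$$
$$Z_{kk}-2Z_{k,k+1}+Z_{k+1,k+1}\le\tau,\qquad Z_{kk}\le\|p_k\|^2+N^{-2}\ \ (k=0,N).$$
The Gram matrix of $N+1$ equally spaced points on a shortest lifted path gives a solution with $\tau=\hat L^2/N^2$. Adding $N^{-2}/2$ to its diagonal and taking $\tau=5$ shows that the feasible set contains a ball of radius $2^{-\mathrm{poly}(S,N)}$. The set is also polynomially bounded. Hence the ellipsoid method [18] finds a rational feasible point with $\tau\le\hat L^2/N^2+N^{-4}$.

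Write $Z-P^\top P$ as the Gram matrix of vectors $w_k$, and put $h_k=\|w_k\|$. The points $(p_k,h_k)$ avoid the interiors of the lifted obstacles, and $h_0,h_N\le1/N$. Since $|h_{k+1}-h_k|\le\|w_{k+1}-w_k\|$, consecutive points are at most $\hat L/N+N^{-2}\le2/N$ apart. On each connecting segment, the squared distance to $(c_i,0)$ is therefore at least $r_i^2-N^{-2}$.

Raise each $h_k$, by between $1/N$ and $1/N+N^{-2}$, to a rational value. The polygon now avoids the interiors of all lifted obstacles. Join its ends vertically to $(x_0,0)$ and $(x_d,0)$. The total length is at most $\hat L+8/N$. Allocating time in proportion to close rational upper bounds on the edge lengths proves the lemma. ∎

### C. Proof of Lemma 3

No point $q$ has three points $e_1,e_2,e_3$ within distance $8r/7$ that are pairwise at least $2r$ apart. Otherwise,
$$12r^2\le\sum_{a<a'}\|e_a-e_{a'}\|^2\le3\sum_a\|e_a-q\|^2\le\tfrac{576}{49}r^2, \tag{7}$$
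which is false.

An obstacle of radius at least $r$ within $r/7$ of $q$ contains a ball of radius $r$ centered within $8r/7$ of $q$. By disjointness and (7), there are at most two such obstacles.

The members of $\mathcal N_j$ with $r\le\bar r_i\le2r$ lie within $r/14$ of $x(I_j)$. This set has an $(r/14)$-net of size $C(1+2^{-j}/r)$. Applying the previous paragraph at each net point proves the first claim.

Next, $2^{-j}/\rho_j=2^{3/4}2^{-j/4}n/A$, which gives the bound on $\sum_jM_j$. Summing the first claim over dyadic radii between $\rho_j$ and $1$ shows that $\mathcal N_j$ has at most $C(M_j+\log n)$ large members. Summation over $j$ bounds $\dim\mathcal V$. ∎

### D. Proof of Lemma 5

Let $G$ be standard Gaussian in $\mathcal U$. Let $\phi(s)$ be the probability that a standard normal variable lies in $[-s,s]$. We estimate the probability that $2G/\sqrt n$ satisfies (6).

By (4) and $\delta_j^2=\rho_j^2/\sqrt n$, the constraint of a small obstacle holds with probability at least $\phi(\rho_j/(96r_i))$. For $k\ge0$, Lemma 3 gives at most $C2^kM_j$ members of $\mathcal N_j$ with $2^{-k-1}\rho_j\le r_i<2^{-k}\rho_j$. Moreover,
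$$\sum_{k\ge0}2^k\log\frac1{\phi(2^k/96)}<\infty .$$
Each of the $O(n^2)$ net constraints holds with probability at least $\phi(\kappa n^{1/4}/64)$. By (P1), all the constraints hold with probability at least
$$\exp\big(-C(n/A+\log n)-o(1)\big)\ge e^{-\alpha n/2},$$
for $A$ and then $n$ large enough.

If in addition $\|G\|\ge\sqrt n/2$, then $G/\|G\|\in\mathcal K$. This additional condition fails with probability at most $e^{-n/22}$. Thus $\mathcal K$ contains a subset of the unit sphere of measure at least $e^{-\alpha n/2}-e^{-n/22}\ge e^{-\alpha n}$. It also contains the cone joining this subset to the origin, which proves the claim. ∎

### E. Proof of Lemma 6

*Step 1: reduction to disjoint caps.* Fix $t$, and suppose $|b|\le\kappa g/8$. Then $g/2\le\lambda\le2g$. A far obstacle satisfies $D_i^2-r_i^2\ge\kappa gD_i$. If $y\in\mathring{\mathcal O}_i$, then (5) gives
$$2\lambda(c_i-x)^\top\xi>\kappa gD_i-2\lambda|b|\ge\kappa gD_i/2,$$
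and hence
$$(c_i-x)^\top\xi>\kappa\|c_i-x\|/8. \tag{8}$$

Choose a unit vector $e\in\mathcal U$ such that the projection of $x$ onto $\mathcal U$ is a multiple of $e$. Write $\xi=se+\sqrt{1-s^2}\,\zeta$. Given $s$, the vector $\zeta$ is uniform on the unit sphere of $\mathcal U\cap e^\perp$, a space of dimension $p\ge n/2-1$. Both $b$ and $\lambda$ depend only on $s$.

The event $|s|>\kappa/16$ has exponentially small probability, so we may discard it. Fix any remaining $s$ for which $|b|\le\kappa g/8$. Then $\|y-c_i\|^2$ is affine in $\zeta$, and (8) implies $(c_i-x)^\top\zeta>\kappa\|c_i-x\|/16$ whenever $y\in\mathring{\mathcal O}_i$.

Consequently, the collision set of a far obstacle is either empty or a cap $\{u_i^\top\zeta>a_i\}$, with $\|u_i\|=1$ and $\kappa/16\le a_i<1$. These caps are disjoint. On each of them, $\psi_i(y)$ is affine in $u_i^\top\zeta$, vanishes at the rim, and is at most $1$ at the pole. Therefore
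$$\psi_i(y)\le w:=\frac{u_i^\top\zeta-a_i}{1-a_i}\le1.$$

*Step 2: the bound $C/n$.* Put $\nu=(p-3)/2$. Conditionally on the cap, the density of $w\in[0,1]$ is proportional to
$$\Big[(1-w)\Big(1+w\frac{1-a_i}{1+a_i}\Big)\Big]^\nu .$$
This expression lies between $(1-w)^\nu$ and $e^{-a_i\nu w}$. The conditional mean of $w$ is thus at most $(\nu+1)/(a_i\nu)^2\le C/n$. Summing over the disjoint caps gives the first bound.

*Step 3: the exponential bound.* We use an enlargement argument of the kind introduced by Blichfeldt [19]. The caps have angular radii $\varphi_i\le\varphi_0:=\arccos(\kappa/16)$. Fix $\omega\in(0,1/20]$ with $(1+\omega)\varphi_0\le\pi/2$.

The measure of a cap of radius $\varphi$ is proportional to $\int_0^\varphi\sin^{p-2}$. Since
$$\inf_{0<\varphi\le\varphi_0}\frac{\sin((1+\omega)\varphi)}{\sin\varphi}=:e^{\alpha_1}>1,$$
enlarging its radius by the factor $1+\omega$ multiplies its measure by at least $e^{\alpha_1(p-2)}$.

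Consider the caps with radii in $[\varphi,1.05\varphi]$. No point lies in three of their enlargements. Otherwise, three centers would be within angular distance $1.05^2\varphi<8\varphi/7$ of that point and pairwise at least $2\varphi$ apart. The exponential map of the sphere is 1-Lipschitz, so their preimages in the tangent space at that point would contradict (7). The total measure of this class is therefore at most $2e^{-\alpha_1(p-2)}$.

At most $C\log(2m)$ such classes cover the radii above $1/(2m)$. A cap of radius $\varphi\le\pi/2$ has measure at most $\sin^{p-1}\varphi$. The remaining caps thus contribute at most $m(2m)^{1-p}\le2^{1-p}$. This proves the second bound, for a small enough absolute $\alpha$. ∎

### F. Proof of Lemma 7

Let $f(q):=\min\{1,\min_i\|q-c_i\|\}$. This function is 1-Lipschitz, and is at least $f_0:=\min_i\bar r_i$ on $\mathcal F$.

For each $c\in\{x_0,c_1,\dots,c_m\}$ and each power of two $s\in[f_0/2,1]$, take the points of $c+(\eta^2s/n)\mathbb Z^n$ within distance $4s$ of $c$. Add $x_0$ and $x_d$. This gives $(n/\eta)^{O(n)}S^{O(1)}$ points. Every $q\in\mathcal F\cap\mathcal B(x_0,1)$ is within $\eta^2f(q)$ of one of them, as is seen by choosing $s\le f(q)<2s$.

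In the complete graph on these points, give each segment its $J$-cost. Compute a cheapest polygon from $x_0$ to $x_d$, to additive accuracy $\eta$, and apply Lemma 1. It remains to exhibit a polygon of cost at most $(1+C\eta)L$.

Along a shortest safe path, start at $q_0=x_0$ and obtain $q_{k+1}$ by advancing a length $\eta f(q_k)$, stopping at $x_d$. Move each intermediate $q_k$ to its nearest grid point. Since $\eta\sum_kf(q_k)\le L+\eta$ over the intermediate points, the resulting polygon has length at most $L+2\eta(L+\eta)$.

Its $k$th edge lies within $2\eta f(q_k)$ of $q_k$. If that edge meets $\mathcal O_i$, then $f(q_k)\le r_i+2\eta f(q_k)$, so $f(q_k)\le2r_i$. As $q_k\in\mathcal F$, the edge stays at least $(1-4\eta)r_i$ from $c_i$. Hence $\psi\le8\eta$ along the whole polygon. ∎

### G. Proof of Theorem 1

Bounded values of $n$ are covered by $L\le\pi\hat L/2$, so let $n$ be large. The existence statements in Lemmas 1 and 2 also hold for real data. By (3) and (5),
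$$J(y)\le\int_0^1v+2n^{-3}+\int_I\psi(y(t))\,v(t)\,dt, \tag{9}$$
where $v$ does not depend on $\xi$.

Take $\theta=n^{-1/4}$, draw $z$ uniformly from $\mathcal K$, and put $\xi=z/\|z\|$. By Lemma 5, the density of $\xi$ with respect to $\sigma$ is at most $e^{\alpha n}$. Also, $\xi$ is admissible whenever $\|z\|\ge1/2$, which fails with probability at most $2^{-n/2}e^{\alpha n}=o(1)$. Lemmas 4 and 6 give, for each $t\in I$,
$$\mathbb E\big[\mathbf 1_{\{\xi\text{ admissible}\}}\psi(y(t))\big]\le Ce^{-\alpha n}\log(2m).$$
By (2), (9), Fubini's theorem and Markov's inequality, with probability at least $3/4$,
$$J(y)\le\hat L+Cn^{-5/2}+Ce^{-\alpha n}\log(2m). \tag{10}$$
Lemma 1 yields one of the two bounds.

For the other, take $\theta=2$ and draw $\xi$ uniformly from the unit sphere of $\mathcal U$. Every member of $\mathcal N_j$ is now large, so all near obstacles are avoided. By (4), $d(x(t),\mathcal V)\le g(t)$ for $t\in I$. Thus $|b(t)|\le\kappa g(t)/8$ except with exponentially small probability. Lemma 6 gives $\mathbb E\,\psi(y(t))\le C/n$. By (2) and (9), $\mathbb E\,J(y)\le\hat L+C/n$, and Lemma 1 applies again. ∎

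### H. Proof of Theorem 2

For bounded $n$, apply Lemma 1 to the straight segment. If $m\ge n^n$, apply Lemma 7 with $\eta=n^{-3}$. Its running time is then polynomial in $S$.

Otherwise, omit the obstacles of radius less than $n^{-3}/m$. This does not increase $\hat L$. Construct the lifted curve and $\mathcal K$ for the remaining world. By (4) and (6), $\mathcal K$ contains a centered ball of $\mathcal U$ of radius $1/(C\sqrt n)$, so (P2) applies. Since $\log(2m)=O(n\log n)$, inequality (10) gives $J(y)\le L+Cn^{-5/2}$ with probability at least $2/3$.

The remaining penalty $\psi$ is $2mn^3$-Lipschitz. By (2), every piece of $y$ of duration $1/N'$ has length at most $C/\sqrt{N'}$. Replacing these pieces by their chords increases $J$ by at most $Cmn^3/\sqrt{N'}$. This is below $n^{-3}$ for a polynomially large $N'$. Apply Lemma 1 to this polygon, restoring the omitted obstacles at a cost of at most $\pi n^{-3}$. The output is safe for every random outcome.

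Polynomially many bits suffice throughout. The nets can be taken at rational times, which makes $\mathcal V$ rational. The thresholds are algebraic numbers of bounded degree, and the polygon's vertices are needed only to inverse-polynomial accuracy. This proves the first statement.

For the second, use the first algorithm when $Cn^{-5/2}\le\varepsilon$. Otherwise $n=O(\varepsilon^{-2/5})$, and Lemma 7, with $\eta$ a small multiple of $\varepsilon$, has the stated running time. ∎

### I. Proof of Theorem 3

The notation of this proof is independent of Sections IV and V.

*Construction.* Take a formula as in (P3), with $q$ variables and $5q/3$ clauses. By taking disjoint copies, we may assume that $q$ exceeds any required constant. Let $k=\lceil\sqrt q\rceil$, so that $k^2/2\le q\le k^2$. Arrange the coordinates of $\mathbb R^{k^2}$ in a $k\times k$ array, and assign distinct coordinates to the variables.

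A *test* is a pair $(U,b)\in\mathbb R^{k^2}\times\mathbb R$ of one of three kinds:

* a *neutral* test $(0,0)$;
* a *box* test $(\pm e_i,1/k)$;
* a *clause* test $(U,1/k)$, where $-U$ is the sum of the signed coordinate vectors of the clause's three literals.

Form $2k$ blocks of $4k$ tests, one block for each row and each column. A block starts with a neutral test and contains both box tests of each coordinate in its row or column. Distribute the clause tests among the blocks, at most $k$ per block, and fill the remaining places with neutral tests.

Put $K=8k^2$ and $T=3K$. Number the tests consecutively, block by block, as $(U_j,b_j)$ for $K<j\le2K$. For every other $j\in\{1,\dots,T-1\}$, let $(U_j,b_j)$ be neutral.

Let $n=k^2+1$ and $H_j=j(T-j)/T^2$. Obstacle $j$ has center $(j,H_jU_j)$ and a rational radius, of $O(\log k)$ bits, satisfying
$$r_j^2=H_j^2\big(1+\|U_j\|^2-2b_j-s_j\big),\qquad1/T\le s_j\le2/T .$$
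Then $r_j<2H_j\le1/2$, so the obstacles are disjoint, and $m=T-1\le24n$. Take $x_0=(0,0)$, $x_d=(T,0)$ and $\mathcal W=\mathcal B(0,2T)$. Define
$$E:=\sum_{j=0}^{T-1}(H_{j+1}-H_j)^2\le1/T,\qquad L_0:=T+E/2 .$$

*Satisfiable formulas.* A satisfying assignment gives a unit vector $\xi\in\{\pm1/k\}^{k^2}$ with $U_j^\top\xi\le b_j$ for all $j$. The polygon through the points $(j,H_j\xi)$ has length at most $L_0$, and its transverse slope is at most $1/T$.

Put $a=H_j\|\xi-U_j\|$, so that $a^2\ge H_j^2(1+\|U_j\|^2-2b_j)$. At axial offset $z$ from $j$, the squared distance from the polygon to center $j$ is at least
$$z^2+a^2-2a|z|/T\ge a^2(1-T^{-2})\ge r_j^2 .$$
Thus $L\le L_0$. The same calculation, with $\xi$ the unit vector of the fictitious dimension, shows that $\hat L\le L_0$ for *every* formula.

*Far formulas.* Put $\mu=\varepsilon_0/1000$ and $\Delta=\mu/(kT)$. We claim that $L>L_0+\Delta$ for large $k$. Suppose instead that a safe path has length at most $L_0+\Delta$.

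**Step 1: an energy bound.** For $0<j<T$, let $(j,y_j)$ be the path's first point with first coordinate $j$. Set $y_0=y_T=0$ and $\chi_j=\sqrt{1+\|y_{j+1}-y_j\|^2}-1$. Then $\sum\chi_j\le E/2+\Delta\le1/T$. Therefore, for large $k$,
$$\sum_j\|y_{j+1}-y_j\|^2=\sum_j(2\chi_j+\chi_j^2)\le E+3\Delta\le2/T. \tag{11}$$
In particular, $\|y_j\|\le\frac12\sum_i\|y_{i+1}-y_i\|<1$.

Write $y_j=H_jv_j$, with $v_0=v_T=0$. For $K<j\le2K$, we have $H_j\ge2/9$ and hence $\|v_j\|\le5$. Safety gives, for $0<j<T$,
$$f_j:=\|v_j\|^2-1+2/T\ge2(U_j^\top v_j-b_j). \tag{12}$$
Thus $f_j\ge0$ at neutral tests.

Expanding the squares and summing by parts, with $2H_j-H_{j-1}-H_{j+1}=2/T^2$, gives
$$\sum_j\|y_{j+1}-y_j\|^2-E=\sum_jH_jH_{j+1}\|v_{j+1}-v_j\|^2+\frac2{T^2}\sum_jH_j(\|v_j\|^2-1).$$
Let $Q:=T\sum_{K<j<2K}\|v_{j+1}-v_j\|^2$. Multiplying by $T$ and using (11), we obtain
$$\frac{3\mu}k\ge\frac4{81}Q+\frac2T\sum_jH_jf_j-\frac1T. \tag{13}$$

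**Step 2: the tests are nearly satisfied.** For a block $\beta$, let $F_\beta:=\max_{j\in\beta}f_j\ge0$, and let $\bar F$ be the mean of these $2k$ numbers. Let $\omega_\beta$ be the sum of $\|v_{j+1}-v_j\|$ over consecutive indices within $\beta$.

For $j\in\beta$, we have $f_j\ge F_\beta-10\omega_\beta$, so $H_jf_j\ge\frac29F_\beta-\frac52\omega_\beta$. By Cauchy–Schwarz, $\sum_\beta\omega_\beta\le\sqrt Q$. The terms outside the blocks are nonnegative. Consequently,
$$\frac2T\sum_jH_jf_j\ge\frac4{27}\bar F-\frac{\sqrt Q}k\ge\frac4{27}\bar F-\frac2{81}Q-\frac{81}{8k^2}.$$
For large $k$, inequality (13) now gives $\frac2{81}Q+\frac4{27}\bar F\le4\mu/k$. Hence
$$Q\le162\mu/k,\qquad\bar F\le27\mu/k. \tag{14}$$

**Step 3: extracting an assignment.** Let $\bar v=v_{K+1}$, and define
$$d_i:=\max_{K<j\le2K}|v_{j,i}-\bar v_i|,\qquad w_i:=\max\{0,|\bar v_i|-d_i\}.$$
Cauchy–Schwarz gives $\sum_id_i^2\le Q$. Test $K+1$ is neutral, so
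$$\|w\|\ge\sqrt{1-2/T}-\sqrt Q=1-o(1). \tag{15}$$

Put $\Lambda_\beta:=1/k+F_\beta/2\ge1/k$. By (12), $U_j^\top v_j\le\Lambda_\beta$ for $j\in\beta$. The box tests therefore imply
$$w_i^2\le\Lambda_{\mathrm{row}(i)}\Lambda_{\mathrm{col}(i)}.$$
As in the Loomis–Whitney inequality [20], the sum of these bounds factorizes. By (14) and the arithmetic–geometric mean inequality,
$$\sum_i\Lambda_{\mathrm{row}(i)}\Lambda_{\mathrm{col}(i)}\le(1+k\bar F/2)^2\le(1+14\mu)^2. \tag{16}$$

Declare a variable true exactly when its coordinate in $\bar v$ is positive. At least $\frac56\varepsilon_0k^2$ clauses are violated. By (14), at most $54\mu k$ blocks have $F_\beta>1/k$, and they contain at most $54\mu k^2$ clauses. Hence at least $\frac34\varepsilon_0k^2$ violated clauses lie in blocks with $\Lambda_\beta\le3/(2k)$.

For such a clause, with test index $j$, summing over its three variables gives
$$\sum_i(|\bar v_i|-d_i)\le U_j^\top v_j\le\frac3{2k}.$$
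One of these variables therefore has $w_i\le1/(2k)$. Each variable occurs in five clauses, so at least $\frac3{20}\varepsilon_0k^2$ distinct coordinates have this property. For each of them, $w_i^2$ falls short of its term in (16) by at least $3/(4k^2)$. Thus
$$\|w\|^2\le(1+14\mu)^2-\tfrac9{80}\varepsilon_0\le1-\varepsilon_0/20 .$$
This contradicts (15) for large $k$, and proves the claim.

*Conclusion.* We have $\Delta/L_0\ge\mu/(2kT^2)\ge\gamma n^{-5/2}$, with $\gamma=\mu/1152$. Satisfiable formulas give $L\le L_0$, whereas far formulas give $L>(1+\gamma n^{-5/2})L_0$. The first statement follows from (P3).

Far formulas of arbitrarily large size exist, by the reduction in (P3) and by taking copies. Since $\hat L\le L_0$, they give the second statement.

Finally, the construction works for every fixed $\varepsilon_0$, and $n=\Theta(q)$. A scheme with running time $2^{o(\varepsilon^{-2/5})}S^{O(1)}$, applied with $\varepsilon=\gamma n^{-5/2}$, would distinguish the two cases in time $2^{o(q)}$. This proves the third statement. ∎
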